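# Optimal Hysteresis Correction via Anchoring and Forecasting in Online Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Online evolution strategies update the parameters of an unrolled computation graph while episodes are still running. Their estimates therefore depend on outdated parameters, an effect known as hysteresis. We determine, up to absolute constants, how many sequential unroll steps a highly parallel method needs to find a stationary point of the smoothed loss under hysteresis. The result requires neither convexity nor continuity of the losses, and it holds for every horizon, smoothing width and profile of memory decay. The upper bound is attained by a new method, Anchor-and-Reweight Evolution Strategies (ARES). The matching lower bound applies in high dimension to all randomized methods, including those that use automatic differentiation. Together, the bounds identify the best possible speedup of online over offline methods.

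## 1 Introduction

Training a learned optimizer, a recurrent network or a control policy means optimizing an *unrolled computation graph* (UCG), in which one parameter vector drives a dynamical system for $T$ steps. The loss is often chaotic or discontinuous, so evolution strategies (ES) optimize its Gaussian smoothing. Offline ES waits $T$ steps for each update. Online methods such as Persistent Evolution Strategies (PES) [2] and Noise-Reuse Evolution Strategies (NRES) [1, 3] update every $W\ll T$ steps, which suggests a speedup of $T/W$.

The analyses of these methods hold the parameter fixed during an episode. Li et al. [1] leave open when and how to correct for its movement. This question decides whether the speedup is real, because frequent updates help only if the graph can respond to them in time.

In this work, we answer the question in the minimax sense. Let $m(k)$ measure how strongly the online gradient depends on parameters at lag $k$ or more. Let $\sigma$ be the smoothing width, $N$ the number of workers and $\Delta$ the initial loss gap. In the highly parallel, high-dimensional regime, reaching gradient norm $\delta$ takes

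$$
\Theta\Big(T+\frac{\Gamma\Delta}{\delta^2}\Big)\ \text{ sequential steps},\qquad 
\Gamma^2:=\sum_{k=1}^T k\,\min\Big\{m(k),\ \frac{\delta}{\sigma\sqrt{\log N}}\Big\}^2. \tag{1}
$$

Our contributions are as follows.

- We introduce ARES, which removes the hysteresis of recent steps exactly and forecasts the parameters for older steps. It attains (1) even when $m(k)=\infty$.
- We prove a matching lower bound for all methods, using a construction that couples every time scale of the graph's memory.
- We show that the attainable online speedup is at most of order $T/W^\star$, for an explicit effective window $W^\star$, and that this is reached in long training runs.

## 2 Online Optimization under Hysteresis: Background and Related Work

**Problem setup.** We use the setting of [1]. States evolve by $s_t=f_t(s_{t-1};\theta_t)$ with $\theta_t\in\mathbb R^d$, and step $t$ incurs a measurable loss $L_t(\theta_1,\dots,\theta_t)$.

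We index parameters by their age. A *history* is a tuple $y=(y_1,\dots,y_T)$, where $y_1$ is the latest parameter and $y_k$ has *lag* $k$. Write $L_t[y]:=L_t(y_t,\dots,y_1)$. For $v\in\mathbb R^d$, the history $y+v$ has $v$ added to every entry. Throughout, $t$ is uniform on $\{1,\dots,T\}$ and $\epsilon\sim\mathcal N(0,\sigma^2I)$. The objective is

$$F(\theta):=\mathbb E\,L_t(\theta+\epsilon,\dots,\theta+\epsilon).$$

Given $F(0)-\inf F\le\Delta$, we seek $\hat\theta$ with $\mathbb E\|\nabla F(\hat\theta)\|\le\delta$.

**Hysteresis.** NRES keeps one perturbation for a whole episode. Along a given history, its estimate with $W=1$ has mean

$$G(y):=\sigma^{-2}\,\mathbb E\big[L_t[y+\epsilon]\,\epsilon\big].$$

We have $G(\theta,\dots,\theta)=\nabla F(\theta)$. Hysteresis is the difference between $G(y)$ and the gradient at the current parameter. We quantify it lag by lag.

**Assumption 1.** There is a nonzero *profile* $a_1,\dots,a_T\in[0,\infty]$ such that, with $\infty\cdot0=0$,

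$$\|G(y)-G(y')\|\le\sum_k a_k\|y_k-y'_k\|\quad\text{for all }y,y'.$$

**Assumption 2.** For some $V>0$ and all $y$, we have $\mathbb E\,(L_t[y+\epsilon]-L_t[y])^4\le V^4$.

We define

$$m(k):=\sum_{j\ge k}a_j,\qquad A:=m(1),\qquad r:=\sigma\sqrt{\log N},\qquad \bar A:=\min\{A,\delta/r\},$$

and take $\Gamma$ from (1). Note that $\bar A\le\Gamma\le T\bar A$.

**Remark 3.** Assumption 1 excludes no graph, since $a_k=\infty$ is allowed. Assumption 2 holds for all bounded losses and all Lipschitz losses. If each $L_t$ is $c_k$-Lipschitz in lag $k$, we can take $a_k=c_k/\sigma$.

The profile can also decay under chaos. For $s_t=2s_{t-1}+\theta_t \bmod 2\pi$ with loss $\cos s_t$, derivatives grow like $2^t$. Smoothing multiplies the loss by $e^{-\sigma^2(2^t-1)^2/2}$, so $a_k$ eventually decays doubly exponentially.

**Small learning rates need not remove hysteresis.** Take bounded functions $f,\tilde f$. Let $L_T=Tf(\theta_T)$ if $\theta_1=\theta_T$, let $L_T=T\tilde f(\theta_T)$ otherwise, and set the other losses to zero. Then $F$ is the smoothing of $f$. Whenever $y_1\neq y_T$, however, $G(y)$ is a gradient of the smoothing of $\tilde f$.

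**Sequential cost.** A *method* controls $N$ workers. In one sequential step, each worker loads $s_0$ or any previously computed state and applies the next transition with a parameter of the method's choice. These choices may depend on internal randomness and on all earlier observations. Computation between steps is free.

ARES observes only loss values. For the lower bound, a worker also observes its state and the germ of $L_t$ at the parameter sequence that produced it. The germ determines every derivative that exists. A method is *offline* if each episode uses a single parameter, chosen when the episode starts.

## 3 Two Corrections for Hysteresis

Proofs of all statements are in Appendix A.

**Reweighting shifts a history after it has been run.** Because an episode reuses its noise, shifting its entire history is equivalent to shifting $\epsilon$. We can therefore apply Gaussian importance weights, as used for parallel convex optimization in [4, 5]. A pair of workers unrolls along $y+\epsilon$ and $y$. For any $v$, we then form

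$$\hat g(v):=\big(L_t[y+\epsilon]-L_t[y]\big)\,\frac{\epsilon-v}{\sigma^2}\,\exp\Big(\frac{\langle v,\epsilon\rangle}{\sigma^2}-\frac{\|v\|^2}{2\sigma^2}\Big).$$

**Lemma 4.** Under Assumption 2,

$$\mathbb E\,\hat g(v)=G(y+v),\qquad \mathbb E\|\hat g(v)\|^2\le\frac{4V^2d}{\sigma^2}\,e^{8\|v\|^2/\sigma^2}.$$

Moreover, $\nabla F$ is $2V/\sigma^2$-Lipschitz.

Suppose the latest $W$ entries of $y$ equal an *anchor* $x$. Choosing $v=\theta-x$ moves all of them to $\theta$. These lags then contribute no bias, however sensitive the graph is.

**Forecasting handles the older lags.** Older steps are executed before the anchor is known, so we feed them linear extrapolations of earlier anchors. The next lemma shows that all time scales share a single budget of squared forecast error.

**Lemma 5.** Let $(x_j)_{j\le n}$ be any sequence in $\mathbb R^d$ that is constant for $j\le0$. Then

$$\sum_{j\le n}\ \sum_{\ell\in\{1,2,4,\dots\}}\frac{\|x_j-2x_{j-\ell}+x_{j-2\ell}\|^2}{\ell^2}\le4\sum_{j\le n}\|x_j-x_{j-1}\|^2.$$

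## 4 Anchor-and-Reweight Evolution Strategies

**ARES algorithm.** Set $Q=V/(\sigma\delta)$, $\beta=\min\{A,2V/\sigma^2\}$ and $m(T+1)=0$. The parameters are

$$W=\min\{w\ge1:m(w+1)\le\delta/r\},\qquad \rho=\frac{W\delta}{64\Gamma},$$

$$I=\Big\lceil\frac{4\beta\rho}{\delta}\Big\rceil,\qquad B=\big\lceil256\,Q^2dN^{1/250}\big\rceil,\qquad n=\Big\lceil\frac{4\Delta}{\delta\rho}\Big\rceil.$$

> **Algorithm 1 (ARES).** Set $x_j=0$ for $j\le0$. After $T-W$ warm-up steps, run rounds $j=0,\dots,n-1$ of $W$ steps each.
>
> 1. Round $j$ has its own pool of $I$ batches, each of $B$ worker pairs. Every pair draws an independent $(t,\epsilon)$ and starts from $s_0$ exactly $t$ steps before round $j$ ends.
> 2. The pair unrolls along $y^j+\epsilon$ and $y^j$, where
> $$y^j_k=\begin{cases}x_j,&k\le W,\\ 2x_{j-\ell}-x_{j-2\ell},&\ell W/2<k\le\ell W,\quad \ell\in\{2,4,8,\dots\}.\end{cases}$$
> 3. When the round ends, set $\theta=x_j$. For each batch in turn, let $g$ be its average of $\hat g(\theta-x_j)$ and update $\theta\leftarrow\theta-(\rho/I)\,g/\|g\|$. Use any unit direction if $g=0$. Finally, set $x_{j+1}=\theta$.
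>
> Return a uniformly random one of the $nI$ points at which a gradient was estimated.

Lag $k$ is executed in round $j-\lceil k/W\rceil+1$, so each entry of $y^j$ is known when it is needed.

**Theorem 6.** There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, if $N\ge C(Td)^2(1+Q)^6$, then ARES uses at most $N$ workers and returns $\hat\theta$ with $\mathbb E\|\nabla F(\hat\theta)\|\le\delta$ within

$$T+256\,\Gamma\Delta/\delta^2$$

sequential steps.

**ARES is optimal among all methods.** Write $P:=\bar A\Delta/\delta^2$.

**Theorem 7.** There are absolute constants $c,C>0$ with the following property. Fix any $T$, any profile and any $\sigma,\delta,\Delta>0$. Suppose that

$$P\ge C\qquad\text{and}\qquad N\ge d\ge C\,T^2P\log N.$$

Consider any randomized method with $N$ workers and at most $c(T+\Gamma\Delta/\delta^2)$ sequential steps. Then there is a UCG on which it has $\mathbb E\|\nabla F(\hat\theta)\|>\delta$. This UCG has $F(0)-\inf F\le\Delta$ and satisfies Assumption 1 with the given profile and Assumption 2 with $V=\sigma\delta d$.

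**Remark 8.** Delaying a standard hard function by a fixed lag $k$ gives only the coefficient $k\min\{m(k),\delta/r\}$. Even for the best $k$, this can be smaller than $\Gamma$ by an unbounded factor. Our instance has one fast chain of hidden directions and a family of slow directions for each time scale. A link of the chain is active only when a weighted majority of its slow directions are in position. Moving them there too quickly creates enough hysteresis to conceal the link.

**The online speedup is set by an effective window.** Define $W^\star:=\Gamma/\bar A\in[1,T]$.

**Corollary 9.** Suppose the conditions of Theorem 7 hold, with $C$ large enough, and that $N\ge d^{10}$. On the class of UCGs in that theorem, the minimax number of sequential steps is

$$\Theta(T+W^\star P)\ \text{ over all methods},\qquad \Theta(TP)\ \text{ over offline methods}.$$

The best possible online speedup is therefore $\Theta(\min\{P,\ T/W^\star\})$.

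## 5 Examples

Suppose $\kappa:=Ar/\delta\ge3$. The optimal cost is then $\Theta(T+W^\star\Delta/(r\delta))$. The table evaluates (1) for several profiles. Except in the first row, $T$ is assumed large enough that $m(T)\le\delta/r$, and constants may depend on $p$.

| Memory $m(k)$ | Order of $W^\star$ |
|---|---|
| unrestricted | $T$ |
| $Ae^{-(k-1)/\tau}$, $\tau\ge1$ | $\tau\log\kappa$ |
| $Ak^{-p}$, $p>1$ | $\kappa^{1/p}$ |
| $A/k$ | $\kappa\sqrt{\log(eT/\kappa)}$ |
| $Ak^{-p}$, $0<p<1$ | $\kappa T^{1-p}$ |

**Without forgetting, online updates give no worst-case speedup.** Reweighting still helps. It gives $T\Delta/(r\delta)$ steps, whereas the usual guarantee for gradient descent with offline ES is $T\beta\Delta/\delta^2$. Beyond the threshold in Theorem 6, extra workers help only through $\sqrt{\log N}$.

**With fast forgetting, the horizon is paid once.** For exponential decay, the cost beyond the first episode is of order $\delta^{-1}\log(1/\delta)$. For polynomial decay with $p>1$, it is of order $\delta^{-1-1/p}$. Neither depends on $T$. Dependence on $T$ returns at $p=1$.

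## 6 Additional Related Work

**Online gradient estimation.** The analyses in [1, 2, 3] concern a fixed parameter. Massé and Ollivier [6] prove local convergence of real-time recurrent learning under hysteresis, for smooth stable dynamics and vanishing step sizes. Lam et al. [7] prove convergence for a class of recurrent networks, and Farr et al. [8] give a second-order correction for stale sensitivities. We know of no earlier minimax characterization of optimization under hysteresis.

**Reweighting and delays.** Importance mixing reuses samples in offline ES [9]. Bubeck et al. [4] and Carmon et al. [5] estimate a smoothed gradient throughout a ball from one parallel batch, and Lemma 4 is a zeroth-order version of their idea. Linear weight prediction is used in pipelined training [10]. Lemma 5 is the energy inequality of the undecimated Haar transform. Tight bounds for delayed gradients, such as [11], concern a gradient evaluated at one old point. Under hysteresis, an estimate depends jointly and nonlinearly on the whole history.

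**Lower bounds.** We build on the monotone chain and random rotation of Carmon et al. [12], the smooth progress indicator of Arjevani et al. [13], and the parallel hiding arguments of [14, 15]. The slow directions and their coupling through hysteresis are, to our knowledge, new.

## 7 Discussion, Limitations, and Future Work

Equation (1) says both when and how to correct for hysteresis. Lags with $m(k)>\delta/r$ can be anchored and reweighted, and the remaining lags can be forecast. No other treatment improves the worst-case sequential cost by more than a constant.

**Limitations.** The bounds match when there are polynomially many workers and the dimension is large. We do not claim optimal total work, and we do not charge for server computation. The lower bound does not cover methods that construct states without reaching them by unrolling. We have not optimized constants or run experiments.

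**Future Work.** It remains open to determine the complexity with few workers and to tune $W$ and $\rho$ without knowing the profile.

## Appendix A: Theory and Proofs

### A.1 Proof of Lemma 4

Let $Y=L_t[y+\epsilon]-L_t[y]$, and let $\pi_v(\epsilon)$ be the exponential factor in $\hat g(v)$. This factor is the density of $\mathcal N(v,\sigma^2I)$ relative to $\mathcal N(0,\sigma^2I)$. Hence

$$\mathbb E\,\hat g(v)=\sigma^{-2}\,\mathbb E\big[(L_t[y+v+\epsilon]-L_t[y])\,\epsilon\big]=G(y+v).$$

Since $\pi_v^4=e^{6\|v\|^2/\sigma^2}\pi_{4v}$, Cauchy–Schwarz gives

$$\mathbb E\|\hat g(v)\|^2\le V^2\sigma^{-4}e^{3\|v\|^2/\sigma^2}\big(\mathbb E\|\epsilon+3v\|^4\big)^{1/2}.$$

The last factor is at most $4\sigma^2d+18\|v\|^2\le4\sigma^2d\,e^{5\|v\|^2/\sigma^2}$.

Finally, take $y=(\theta,\dots,\theta)$ and a unit vector $e$. Differentiating the Gaussian density twice gives

$$|e^\top\nabla^2F(\theta)e|=\sigma^{-4}\big|\mathbb E[Y(\langle e,\epsilon\rangle^2-\sigma^2)]\big|\le\sqrt2\,V/\sigma^2.\qquad\blacksquare$$

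### A.2 Proof of Lemma 5

Let $u_j^\ell=(x_j-x_{j-\ell})/\ell$ and $E_\ell=\sum_{j\le n}\|u_j^\ell\|^2$. The summand in the lemma is $\|u_j^\ell-u_{j-\ell}^\ell\|^2$. Since $u_j^{2\ell}=(u_j^\ell+u_{j-\ell}^\ell)/2$, the parallelogram law gives

$$\|u_j^\ell-u_{j-\ell}^\ell\|^2=2\|u_j^\ell\|^2+2\|u_{j-\ell}^\ell\|^2-4\|u_j^{2\ell}\|^2.$$

The sum over $j\le n$ is at most $4(E_\ell-E_{2\ell})$. Summing over $\ell$ gives at most $4E_1$. $\blacksquare$

### A.3 Proof of Theorem 6

**Sampling error.** There are two cases.

- If $m(W)>\delta/r$, then $\Gamma^2\ge W^2\delta^2/(2r^2)$, so $\rho\le r/45$.
- Otherwise, minimality forces $W=1$. Then $\Gamma\ge A$ and $\rho\le\delta/(64A)$. Thus $I=1$, and only the shift $v=0$ is used.

In both cases, every shift has norm at most $r/45$, and $I\le1+Q\sqrt{\log N}$.

Each batch is used once, and its randomness is independent of its history $y^j$ and its query point $\theta$. By Lemma 4 and the choice of $B$,

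$$\mathbb E\|g-G(y^j+\theta-x_j)\|^2\le\frac{4V^2dN^{8/2025}}{\sigma^2B}\le\frac{\delta^2}{64}. \tag{2}$$

**Hysteresis error.** For $\ell\in\{2,4,\dots\}$, let $b_\ell$ be the sum of $a_k$ over $\ell W/2<k\le\min\{\ell W,T\}$. The first $W$ entries of $y^j+\theta-x_j$ equal $\theta$. Assumption 1 therefore gives

$$\|G(y^j+\theta-x_j)-\nabla F(\theta)\|\le e_j:=\sum_\ell b_\ell\|x_j-2x_{j-\ell}+x_{j-2\ell}\|.$$

For a nonempty block, put $K=\ell W/2$, so that $W\le K<T$. For all $k\le K$ we have $b_\ell\le m(K+1)\le\min\{m(k),\delta/r\}$. Since $\sum_{K/2<k\le K}k\ge3K^2/8$,

$$(\ell Wb_\ell)^2\le\frac{32}{3}\sum_{K/2<k\le K}k\min\{m(k),\delta/r\}^2.$$

These ranges of $k$ are disjoint, so $(\sum_\ell\ell^2b_\ell^2)^{1/2}\le4\Gamma/W$. Also $\|x_j-x_{j-1}\|\le\rho$. Cauchy–Schwarz and Lemma 5 now give, on every sample path,

$$\frac1n\sum_{j=0}^{n-1}e_j\le\frac{4\Gamma}{W}\cdot2\rho=\frac\delta8. \tag{3}$$

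**Descent.** The function $F$ is $\beta$-smooth, and the step length $\eta=\rho/I$ satisfies $\beta\eta\le\delta/4$. Each update changes $F$ by at most

$$-\eta\|\nabla F(\theta)\|+2\eta\|g-\nabla F(\theta)\|+\beta\eta^2/2.$$

Summing over all $nI$ updates and using (2) and (3),

$$\mathbb E\|\nabla F(\hat\theta)\|\le\frac{\Delta}{n\rho}+2\Big(\frac\delta8+\frac\delta8\Big)+\frac\delta8\le\delta.$$

**Cost.** The number of steps is $T+(n-1)W\le T+256\Gamma\Delta/\delta^2$. At most $\lceil T/W\rceil$ pools are active at once. The number of workers is thus at most $2TIB=O(Td(1+Q)^3\sqrt N)$, which is at most $N$ under the hypothesis. $\blacksquare$

### A.4 Proof of Theorem 7

We first fix a large absolute constant $C_1$ and then take $C$ sufficiently large. Constants in $O(\cdot)$ depend on neither.

Replace each $a_k$ by $\min\{a_k,\bar A\}$. This shrinks the class and preserves $\Gamma$ and $\bar A$. We may therefore assume $\bar A\le A<\infty$.

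**Step 1: Time scales.** For $\ell\in\{1,2,4,\dots\}$, let *block* $\ell$ consist of the lags in $(\ell/2,\ell]$. Let $b_\ell$ be the sum of $a_k$ over that block. Put

$$\bar b_\ell=\min\{b_\ell,\bar A\},\qquad R^2=\sum_\ell\ell^2\bar b_\ell^2.$$

For $k$ in block $\ell$, we have $\min\{m(k),\delta/r\}\le\sum_{i\ge0}\bar b_{2^i\ell}$. Minkowski's inequality gives

$$\Gamma\le\sum_{i\ge0}\Big(\sum_\ell\ell^2\bar b_{2^i\ell}^2\Big)^{1/2}\le2R.$$

Let $h$ be the power of two, possibly below one, with

$$\frac{R}{64\bar A}<h\le\frac{R}{32\bar A}.$$

Then $1/128<h\le T$. Keep only the scales with $\ell\ge4h$ and $\ell\bar b_\ell/R\ge h/\ell$. The discarded fraction of $R^2$ is at most

$$\frac43\cdot\frac{(2h)^2\bar A^2}{R^2}+\sum_{\ell\ge4h}\frac{h^2}{\ell^2}\le\frac1{192}+\frac1{12}.$$

From now on, $\ell$ ranges over the kept scales. Define

$$R_0^2=\sum_\ell\ell^2\bar b_\ell^2,\qquad w_\ell=\frac{\ell\bar b_\ell}{R_0},\qquad n_\ell=\frac\ell h,\qquad \lambda_\ell=n_\ell w_\ell.$$

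Each $n_\ell$ is an integer and $R_0\ge R/2$. Consequently,

$$\sum_\ell w_\ell^2=1,\qquad 1\le\lambda_\ell\le n_\ell\le256T,\qquad \frac{\bar b_\ell\lambda_\ell}{\bar A}=\frac{R_0w_\ell^2}{h\bar A}\ge16w_\ell^2. \tag{4}$$

**Step 2: The chain.** Fix three smooth functions with bounded first and second derivatives:

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$.
- $\Phi$ is bounded, nonnegative and nondecreasing, with $\Phi'\ge1$ on $[-1,3]$.
- $\Upsilon$ satisfies $\Upsilon(0)=0$ and $\Upsilon'(x)=-\Psi(-x)$.

Thus $0\le\Upsilon(x)\le|x|$, the function $\Upsilon$ vanishes on $[-1/2,\infty)$, and $\Upsilon'-\Phi'\le-1$ on $(-\infty,3]$.

Let $J=\lfloor P/C_1^2\rfloor\ge1$. We use *fast* coordinates $z_1,\dots,z_J$ and *slow* coordinates $q_{\ell,j}$ for $1\le j\le\lceil J/n_\ell\rceil$. Set the constants $z_0=2$ and $q_{\ell,0}=2\lambda_\ell$. For $1\le i\le J$, write

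$$q^+_{\ell,i}=\frac{q_{\ell,\lceil i/n_\ell\rceil}}{\lambda_\ell},\qquad q^-_{\ell,i}=\frac{q_{\ell,\lceil i/n_\ell\rceil-1}}{\lambda_\ell},\qquad S_i=\sum_\ell w_\ell^2\Psi(q^-_{\ell,i}).$$

Define the link $X_i$ and the progress indicator $\Theta_i$ by

$$X_i=\Psi(z_{i-1})\,\Phi(z_i)\,\Psi(2S_i-\tfrac12),\qquad \Theta_i=1-\Psi\Big(\sum_{j\ge i}\Psi(2z_j)^2\Big).$$

Finally, set

$$\psi=\sum_{i=1}^J\Big[\Upsilon(z_i)-X_i+\sum_\ell w_\ell^2\big(\Upsilon(q^+_{\ell,i})-\Psi(z_i)\Phi(q^+_{\ell,i})\big)\Big],\qquad \phi=\sum_{i=1}^JX_i\Theta_i.$$

Every term of $\psi$ is nonincreasing in every coordinate. We claim that

$$\psi\ge-O(J),\quad |\psi(0)|=O(1),\quad \|\nabla\psi\|=O(\sqrt J),\quad \|\nabla^2\psi\|+|\phi|+\|\nabla\phi\|+\|\nabla^2\phi\|=O(1). \tag{5}$$

The first two bounds are immediate. Each fast partial derivative of $\psi$ is $O(1)$. Each slow coordinate occurs in at most $2n_\ell$ summands, so its partial derivative is $O(n_\ell w_\ell^2/\lambda_\ell)=O(w_\ell)$. This proves the third bound.

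For the Hessian, take a direction $\zeta$ and set

$$Z_i^2=\zeta_{i-1}^2+\zeta_i^2+\sum_\ell n_\ell^{-2}\big(\zeta_{\ell,\lceil i/n_\ell\rceil}^2+\zeta_{\ell,\lceil i/n_\ell\rceil-1}^2\big),$$

where components with index zero are zero. We have $w_\ell^2/\lambda_\ell=w_\ell/n_\ell$ and $w_\ell^2/\lambda_\ell^2=n_\ell^{-2}$. By Cauchy–Schwarz, each weighted sum over $\ell$ in summand $i$ has first directional derivative $O(Z_i)$ and second directional derivative $O(Z_i^2)$. The same then holds for $X_i$ and for the whole summand. Since $\sum_iZ_i^2\le2\|\zeta\|^2$, the Hessian of $\psi$ is $O(1)$.

For $\phi$, the sum inside $\Theta_i$ has bounded Hessian, and its squared gradient norm is at most a constant times its value. Hence $\Theta_i$ has bounded gradient and Hessian. The product $X_i\Theta_i$ and all its derivatives vanish unless $z_{i-1}>1/2$ and $z_j<1/2$ for all $j\ge i$. At most one $i$ satisfies this condition. This proves (5).

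**Step 3: The graph.** Measure lengths in units of $u=C_1\delta/\bar A\ge C_1r$, and losses in units of $10\delta u$. Returning to the original units multiplies gradients by $10\delta$ and their Lipschitz constants by $10\bar A/C_1$. In the new units, the noise has standard deviation $\sigma'\le1/(C_1\sqrt{\log N})$.

Let $D=\frac1{80}\sqrt{d/\log N}$. Then $D\ge\sqrt C\,T\sqrt J/80$ and $\sigma'\sqrt d\le D/16$. We use three further objects:

- $U$ is a uniformly random matrix with $d$ rows and orthonormal columns, one for each chain coordinate. There are at most $J(T+1)\le d/2$ columns.
- $\chi:\mathbb R^d\to[0,1]$ is a smooth radial cutoff. It equals $1$ for $\|x\|\le D/2$ and $0$ for $\|x\|\ge D$, with gradient $O(1/D)$ and Hessian $O(1/D^2)$.
- $\omega(x)$ equals $\|x\|^2/2$ for $\|x\|\le D$ and $D\|x\|-D^2/2$ otherwise.

By (5), the function $\chi(x)\psi(U^\top x)$ has Hessian $O(1)$ and gradient norm at most $C_0\sqrt J$, for an absolute constant $C_0\ge1$. Put $\nu=16C_0\sqrt J/D$. For large $C$, we have $256T\nu\le1/100$ and $D\ge256T$. Define

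$$H(x;e)=\nu\omega(x)+\chi(x)\big[\psi(U^\top x)+\gamma(e)\phi(U^\top x)\big],\qquad \gamma(e)=\min\Big\{1,\sum_\ell\frac{\bar b_\ell}{\bar A}\|e^\ell\|\Big\}.$$

For a history $y$, let

$$\bar y=\sum_k\frac{a_k}{A}y_k,\qquad \bar y^\ell=\sum_{k\in\text{block }\ell}\frac{a_k}{b_\ell}y_k,\qquad e^\ell=\bar y-\bar y^\ell.$$

The state of the graph records the parameters applied so far. The losses are $L_T[y]=T\,H(\bar y;e)$ and $L_t=0$ for $t<T$. A common shift of the history leaves $e$ unchanged, so

$$G(y)=\mathbb E\,\nabla_xH(\bar y+\epsilon;e),\qquad F(\theta)=\mathbb E\,H(\theta+\epsilon;0).$$

We check that this graph belongs to the class.

*Profile.* In the original units and for large $C_1$, the map $\nabla_xH$ is $\bar A/2$-Lipschitz in $x$ and $b_\ell/4$-Lipschitz in $e^\ell$. The Lipschitz constant of $G$ in $y_k$ is therefore at most

$$\frac{a_k}{A}\Big(\frac{\bar A}2+\sum_\ell\frac{b_\ell}4\Big)+\frac{a_k}4\le a_k.$$

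*Moments.* The function $H$ is $O(\sqrt J)$-Lipschitz in $x$. In the original units, Assumption 2 holds with $V=O(T\delta\sigma\sqrt{Jd})\le\sigma\delta d$.

*Gap.* The smoothing of $\omega$ is convex and even, so it is minimized at $0$. The smoothing of $\chi\psi$ is at least $-O(J)$ everywhere. It is at most $O(J)$ at $0$, because $\Upsilon(x)\le|x|$ and $\lambda_\ell\ge1$. In the original units, the gap is $O(J\delta u)=O(\Delta/C_1)\le\Delta$.

**Step 4: The gradient is large before the end of the chain.** Let $(z,q)=U^\top\theta$. We show that

$$\|\theta\|\ge D/4\ \text{ or }\ z_J<2\quad\Longrightarrow\quad\|\nabla F(\theta)\|\ge1/4. \tag{6}$$

Suppose first that $\|\theta\|\ge D/4$. Since $\nabla\omega$ is $1$-Lipschitz,

$$\|\mathbb E\nabla\omega(\theta+\epsilon)\|\ge D/4-\sigma'\sqrt d\ge3D/16.$$

Hence $\|\nabla F(\theta)\|\ge2C_0\sqrt J$.

Now suppose $\|\theta\|<D/4$. The event $\|\epsilon\|\ge D/4$ has probability at most $e^{-d}$. Outside this event, $\chi=1$ and $\omega$ is quadratic near $\theta+\epsilon$. Thus, up to an error of norm $O(\sqrt J e^{-d/2})\le0.01$,

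$$\nabla F(\theta)=U\,\mathbb E\nabla\psi(U^\top\theta+U^\top\epsilon)+\nu\theta. \tag{7}$$

Each coordinate of $U^\top\epsilon$ exceeds $1$ in absolute value with probability at most $0.01$. Let $i$ be the first index with $z_i<2$. Call a scale *behind* if $q^-_{\ell,i}<2$.

**Case (I): the scales that are behind have $\sum w_\ell^2\ge1/8$.** Take such a scale and put $j=\lceil i/n_\ell\rceil-1$. Then $j\ge1$. The $n_\ell$ indices $i'$ with $\lceil i'/n_\ell\rceil=j$ all precede $i$, so they have $z_{i'}\ge2$.

Each of them contributes

$$\frac{w_\ell^2}{\lambda_\ell}\big[\Upsilon'(q_{\ell,j}/\lambda_\ell)-\Psi(z_{i'})\Phi'(q_{\ell,j}/\lambda_\ell)\big]$$

to $\partial\psi/\partial q_{\ell,j}$. After perturbation, the bracket is at most $-1$ with probability at least $0.98$. All contributions to this derivative are always nonpositive.

Also $\nu q_{\ell,j}\le2\nu n_\ell w_\ell\le0.02w_\ell$. The corresponding component of (7) is therefore at most $-0.96w_\ell$. The right side of (7) has norm at least $0.96/\sqrt8>0.3$.

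**Case (II): their total weight is below $1/8$.** After perturbation, $\mathbb E(1-S_i)\le1/8+0.01$. By Markov's inequality, $S_i\ge3/4$ with probability at least $0.46$. With probability at least $0.44$, the perturbed point also has $z_{i-1}\ge1$ and $z_i\le3$.

On that event, $\partial\psi/\partial z_i\le-1$. Since $\nu z_i\le0.02$, the corresponding component of (7) is at most $-0.42$. This proves (6).

**Step 5: Directions stay hidden.** Give $z_i$ the *release time* $\max\{T,ih/4\}$. Give $q_{\ell,j}$ the release time of $z_{(j-1)n_\ell+1}$. Let $U_s$ be $U$ with all columns released after time $s$ replaced by zero.

Call a history *typical at step $s$* if

$$\begin{aligned}
|\langle v,\bar y\rangle|&\le\frac{\|\bar y\|}{16D}&&\text{for all columns $v$ released after $s$},\\
|\langle v,\bar y^\ell\rangle|&\le\frac{\|\bar y^\ell\|}{16D}&&\text{for all $\ell$ and all columns $v$ released after $s-\ell/2$}.
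\end{aligned}\tag{8}$$

**Claim.** If $s\ge T$ and $y$ is typical at step $s$, then replacing $U$ by $U_s$ leaves $L_T$ unchanged near $y$.

*Proof.* If $\|\bar y\|>D$, the cutoff vanishes nearby. Otherwise, every unreleased coordinate of $U^\top\bar y$ has absolute value at most $1/16$.

Consider an unreleased fast index $i$. Its link enters $H$ as $-\chi X_i(1-\gamma\Theta_i)$. All later fast indices are unreleased, so $\Theta_i=1$ nearby. If $S_i<1/2$, then $X_i=0$ nearby.

Suppose instead that $S_i\ge1/2$. The scales with $q^-_{\ell,i}>1/2$ then have total weight at least $1/2$. Fix one of them. Since $ih/4>s\ge T$, we have $i>n_\ell$, so $q^-_{\ell,i}$ corresponds to an actual column $v$. Its release time is at least

$$(i-2n_\ell+1)h/4>s-\ell/2.$$

If $\|\bar y^\ell\|\le2D$, then (8) gives $\langle v,e^\ell\rangle\ge\lambda_\ell/2-1/8$. If not, then $\|e^\ell\|\ge D\ge\lambda_\ell$. In both cases, $\|e^\ell\|\ge\lambda_\ell/4$. By (4),

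$$\sum_\ell\frac{\bar b_\ell}{\bar A}\|e^\ell\|\ge2.$$

Thus $\gamma=1$ nearby, and the link cancels. It also vanishes with $U_s$ in place of $U$, because $S_i$, $\Theta_i$ and $\gamma$ are locally unchanged by this replacement.

Next, a term $\Psi(z_i)\Phi(q^+_{\ell,i})$ with an unreleased slow coordinate also has $z_i$ unreleased, so it vanishes for both matrices. Every remaining occurrence of an unreleased coordinate is inside $\Psi$ or $\Upsilon$, with an argument of absolute value at most $1/8$. Both functions vanish near such arguments. This proves the claim.

**Step 6: Conclusion.** Suppose the method runs for $n<\max\{T,Jh/4\}$ steps. Consider a surrogate run in which the observations at step $s$ are computed from $U_s$. Only completed episodes give information about $U$, and none completes before step $T$.

For an episode completed at step $s$, the lag-$k$ parameter depends only on observations up to step $s-k$. In the surrogate run, each vector tested in (8) is therefore determined by the method's random seed and by columns released strictly before the tested column $v$. Given those, $v$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By the spherical cap bound, each inequality fails with probability at most

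$$2\exp\Big(-\frac{d}{1024D^2}\Big)=2N^{-6.25}.$$

The same bound applies to the inequality $|\langle v_J,\hat\theta\rangle|\le\|\hat\theta\|/(16D)$, where $v_J$ is the column of $z_J$.

Since $n\le JT$ and $CT^2J\le d\le N$, there are at most $N^3$ inequalities. With probability at least $1/2$, they all hold. By the claim and induction on $s$, the true run then equals the surrogate run, and its output satisfies the hypothesis of (6).

Averaging over $U$, some fixed $U$ has, in the original units,

$$\mathbb E\|\nabla F(\hat\theta)\|\ge\frac12\cdot\frac{10\delta}4>\delta.$$

Finally, $J\ge P/(2C_1^2)$ and $h\ge\Gamma/(128\bar A)$. Hence $\max\{T,Jh/4\}>c(T+\Gamma\Delta/\delta^2)$ for a small absolute constant $c$. $\blacksquare$

### A.5 Proof of Corollary 9

Here $Q=d$, so $N\ge d^{10}$ and $d\ge CT^2$ imply the hypothesis of Theorem 6. Since $\Gamma\Delta/\delta^2=W^\star P$, Theorems 6 and 7 give the first statement.

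**Offline upper bound.** Run Algorithm 1 with $W=T$ and $\rho=\delta/(64\bar A)$. Every history is constant, so the method is offline and the error in (3) is zero. Either $\rho=r/64$ or $I=1$, so (2) and the worker count still hold. The method takes $O(TP)$ steps.

**Offline lower bound.** Apply Theorem 7 to the profile $(0,\dots,0,\bar A)$, for which $\Gamma\ge T\bar A/\sqrt2$. In that construction $e=0$, and the loss is $L_T[y]=Tf(y_T)$ with $\nabla f$ being $\bar A/2$-Lipschitz.

Replace this loss by $Tf(\bar y)$, where $\bar y$ uses the given profile, truncated as in A.4. The new graph satisfies Assumption 1 with the given profile, and it has the same objective and the same bound $V$. At a constant history, its germ is determined by the germ of the original loss. An offline method on the new graph can therefore be simulated on the original graph in the same number of steps, so it needs $\Omega(TP)$ steps. $\blacksquare$
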